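# The Cost of Coherence in Nested Value-at-Risk and Expected Shortfall Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plain nested estimators of the value-at-risk (VaR) and expected shortfall (ES) satisfy, as functions of the simulated cash flows, the axioms of the risk measures they estimate. Their multilevel accelerations involve signed corrections and carry no such guarantee. We ask which axioms are compatible with acceleration, for algorithms that observe only cash flows and are charged per cash flow. At accuracy $\varepsilon$, every subadditive and positively homogeneous ES algorithm, however adaptive, costs at least of order $\varepsilon^{-3}$ on a family of Gaussian models, and $\varepsilon^{-4}$ on a family of losses with atoms. Every monotone VaR algorithm with a data-independent sample allocation costs at least of order $\varepsilon^{-3}$ on a family of smooth models. The plain nested estimators attain these orders. In contrast, we construct monotone, cash additive and positively homogeneous algorithms of almost canonical cost. For the ES, the cost is $O(\varepsilon^{-2}|\ln\varepsilon|^4)$ under a third moment condition and conditional Gaussian concentration. For the VaR, an adaptive recursive median costs $\varepsilon^{-2}e^{O(\sqrt{|\ln\varepsilon|})}$ under density, standardised third moment and lognormal tail conditions.

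**Keywords.** value-at-risk; expected shortfall; nested Monte Carlo; multilevel Monte Carlo; coherent risk estimator; complexity

**MSC.** 65C05; 62C20; 91G60; 91G70

## 1 Introduction

When a portfolio has to be revalued by simulation in each risk scenario, estimating its VaR and ES is a nested problem. The estimator of Gordy and Juneja [8] averages the inner cash flows and applies the risk measure to the resulting empirical distribution. In smooth models, it reaches an accuracy $\varepsilon$ at a cost of order $\varepsilon^{-3}$. Crépey, Frikha and Louzi [5] reduce this cost by multilevel stochastic approximation, to $\varepsilon^{-2}|\ln\varepsilon|^2$ for the ES and at best $\varepsilon^{-5/2}$ for the VaR.

Faster methods are known. With adaptive inner sampling, Giles and Haji-Ali [7] obtain $\varepsilon^{-2}|\ln\varepsilon|^2$ for loss probabilities, and Crépey et al. [6] obtain $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ for the VaR. The order $\varepsilon^{-2}$ is reached for the ES in [7] and by Liang et al. [12]. All these methods subtract coarse estimates from fine ones. The adaptive single-level schemes of Broadie et al. [3] and of [6], which subtract nothing, stop at the exponent $5/2$.

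Subtraction has a financial side effect. The ES is coherent in the sense of Artzner et al. [2], and so is its plain nested estimator. On a given set of simulations, the reported capital never decreases when losses increase, and it cannot be lowered by splitting a portfolio. A multilevel estimator offers neither guarantee. Can the acceleration of [5] be obtained without giving up the axioms?

We show that the answer depends on the axiom. For the ES, coherence rules out any improvement of the worst-case order $\varepsilon^{-3}$ over Gaussian models. Without subadditivity, the other three axioms cost at most logarithmic factors under Gaussian concentration. For the VaR, monotonicity rules out any improvement when the allocation of the samples is fixed in advance, as it is in [5]. An adaptive algorithm built only from averages and order statistics nevertheless reaches the exponent $2+o(1)$ under Assumption 5.2.

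Imposing the axioms on an estimator, for every sample, is the viewpoint of Aichele et al. [1], who characterise coherent estimators of directly observed losses. The closest lower bound is due to Wang et al. [15]. They obtain the exponent $3$ for the median when all scenarios receive the same number of inner samples. Our bounds allow arbitrary unequal allocations, and the obstruction comes from the axioms. To our knowledge, their effect on the complexity of nested simulation has not been studied.

The paper is organised as follows. Section 2 defines the algorithms and axioms. Section 3 gives the lower bounds. Sections 4 and 5 construct and analyse the ES and VaR algorithms, and Section 6 applies them to the swap of [5]. The longer proofs are in Appendices A–C.

## 2 Baseline setup

### 2.1 Value-at-risk and expected shortfall

A *model* consists of independent random variables $Y,Z$ and an integrable cash flow $\psi(Y,Z)$. The loss is $X=\mathbb E[\psi(Y,Z)\,|\,Y]$. Throughout, $\alpha\in[\frac12,1)$ is fixed. The VaR and ES are

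$$\xi_\star=\inf\{\xi:\mathbb P(X\le\xi)\ge\alpha\},\qquad \chi_\star=\min V,\qquad V(\xi)=\xi+\frac{\mathbb E[(X-\xi)^+]}{1-\alpha},$$

and $\xi_\star$ minimises $V$ [13]. For $h=1/K$, let $X_h$ be the mean of $K$ conditionally independent cash flows sharing the same $Y$. Define $V_h$ like $V$, with $X_h$ in place of $X$.

### 2.2 Algorithms and axioms

A model generates the array $(\psi(Y_i,Z_{i,j}))_{i,j\ge1}$ from independent copies of $Y$ and $Z$. Each row is one scenario.

An *algorithm* draws a seed independently of the array and then reads entries one at a time. Its decisions are measurable functions of the seed and of the values already read. For every seed and every real array $\mathbf x$, it stops after finitely many readings and returns a number $T(\mathbf x)$. It has a *fixed allocation* if the set of entries read depends only on the seed.

The *cost* in a model is the expected number of entries read. The *error* is the root mean square error. Arithmetic operations are not charged, and methods that use the structure of $\psi$, such as regression on $Y$, are outside this framework.

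The following axioms are understood for every seed and all arrays $\mathbf x,\mathbf y$.

- **(M)** Monotonicity: $T(\mathbf x)\le T(\mathbf y)$ if $\mathbf x\le\mathbf y$ entrywise.
- **(C)** Cash additivity: $T(\mathbf x+c)=T(\mathbf x)+c$ for $c\in\mathbb R$.
- **(H)** Positive homogeneity: $T(c\mathbf x)=cT(\mathbf x)$ for $c>0$.
- **(S)** Subadditivity: $T(\mathbf x+\mathbf y)\le T(\mathbf x)+T(\mathbf y)$.

**Remark 2.1.** For two portfolios chosen in advance, accuracy alone gives these relations for the ES up to $O(\varepsilon)$ in probability. The axioms above also cover portfolios that are optimised or split after the simulations have been drawn.

### 2.3 Plain nested estimation

The empirical VaR of $N$ row means, each over $K$ entries, satisfies (M), (C) and (H). The empirical ES satisfies all four axioms [1, Theorem 3.4]. In smooth models, including those of Theorems 3.2 and 3.4, both errors are $O(N^{-1/2}+K^{-1})$, which gives the cost $O(\varepsilon^{-3})$ [8].

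If we only assume $\psi(Y,Z)\in L^3$, the ES error is $O(N^{-1/2}+K^{-1/2})$, because the ES is Lipschitz for the Wasserstein distance of order one. The cost is then $O(\varepsilon^{-4})$.

## 3 Limits of acceleration

In this section, $c$ and $C$ are positive constants depending only on $\alpha$.

### 3.1 Subadditive estimation of the expected shortfall

We first show that a coherent algorithm gains nothing from adaptivity.

**Lemma 3.1.** *Consider an algorithm satisfying (H) and (S), and any model. There is a fixed-allocation algorithm with the same output on every array, whose cost is that of the original algorithm in this model.*

*Proof.* Fix the seed and an array $\mathbf x$, and let $Q$ be the set of entries read on $\mathbf x$. If $\mathbf z$ vanishes on $Q$, then $T(\mathbf x+t\mathbf z)=T(\mathbf x)$ for all $t$. Hence $tT(\mathbf z)\le T(\mathbf x)+T(-\mathbf x)$ for all $t>0$, so $T(\mathbf z)\le0$. Likewise $T(-\mathbf z)\le0$. By (S), $T(\mathbf y+\mathbf z)=T(\mathbf y)$ for every $\mathbf y$, so $T$ depends only on the entries in $Q$.

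Now enlarge the seed by an independent array $\mathbf x$ drawn from the given model, and read the corresponding set $Q$. ∎

Let $\mathcal G_v$ be the model $\psi(Y,Z)=\sqrt v\,Y+Z$, with $Y,Z$ standard normal. Its ES is $c_\alpha\sqrt v$, where $c_\alpha>0$ is the ES of $Y$.

**Theorem 3.2.** *(i) Let $K\ge1$ be an integer. Suppose that a fixed-allocation algorithm has cost at most $K^3$ and estimates the ES with error at most $\varepsilon$ in $\mathcal G_1$ and $\mathcal G_{4+3/K}$. Then there are random arrays $\mathbf A,\mathbf B$, each distributed as in $\mathcal G_1$ given the seed, such that*

$$\mathbb P\Big(T(\mathbf A+\mathbf B)-T(\mathbf A)-T(\mathbf B)\ge\frac{c_\alpha}{2K}-9\varepsilon\Big)\ge\frac13 .$$

*(ii) Suppose that an algorithm satisfies (S), and either satisfies (H) or has a fixed allocation. If its ES error is at most $\varepsilon$ in every $\mathcal G_v$, $1\le v\le7$, and $\varepsilon$ is small enough, then in each of these models*

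$$\boxed{\mathrm{Cost}\ge c\,\varepsilon^{-3}.}$$

*Proof.* See Appendix A.1.

Part (i) shows that the violation is large. Suppose that a fixed-allocation algorithm attains the complexity $\varepsilon^{-2}|\ln\varepsilon|^2$ uniformly over these models. Then it violates (S) by at least $c(\varepsilon/|\ln\varepsilon|)^{2/3}$, which is much more than its accuracy.

The price is higher when the loss has atoms. Let $X^\circ$ take the values $-1,0,1$ with probabilities $\frac\alpha2,\frac12,\frac{1-\alpha}2$. Let $\mathcal A$ be the model with $Y=X^\circ$ and $\psi=X^\circ+Z$, where $Z$ is standard normal. For $a\in[0,1]$, let $\mathcal A_a$ be the model without inner noise whose loss is $X^\circ+a\zeta\mathbf 1_{X^\circ=0}$, where $\zeta$ is an independent uniform sign.

**Theorem 3.3.** *Suppose that an algorithm satisfies (H) and (S), and has ES error at most $\varepsilon$ in $\mathcal A$ and in every $\mathcal A_a$. If $\varepsilon$ is small enough, its cost in each of these models is at least $c\,\varepsilon^{-4}$.*

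*Proof.* See Appendix A.2.

### 3.2 Monotone estimation of the value-at-risk

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(\alpha)$. For $\theta\in[0,1]$, set

$$F_\theta(x)=\Phi(x)-\kappa\big((x-z)^2-\theta\big)e^{-(x-z)^2}.$$

The derivative of the perturbation is $\kappa\,O(\phi)$, uniformly in $x$ and $\theta$. We can therefore fix $\kappa>0$, depending only on $\alpha$, such that $\phi/2\le F_\theta'\le3\phi/2$. Let $\mathcal V_\theta$ be the model $\psi=Y+Z$, with $Y\sim F_\theta$ and $Z$ standard normal.

**Theorem 3.4.** *Suppose that a fixed-allocation algorithm satisfies (M), and has VaR error at most $\varepsilon$ in $\mathcal G_1$ and in every $\mathcal V_\theta$. If $\varepsilon$ is small enough, then*

$$\boxed{\mathrm{Cost}\ge c\,\varepsilon^{-3}.}$$

*Proof.* See Appendix A.3.

The mechanism is related to the classical fact that a nonnegative smoothing kernel has order at most two. By Section 2.3, the three lower bounds are attained on their respective families.

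## 4 Monotone multilevel estimation of the expected shortfall

Fix $L\ge2$, and set $h_\ell=2^{-\ell}$ and $\delta=2^{-L/2}$. Each level $\ell\in\{0,\dots,L\}$ receives its own $N_\ell=2^{L-\ell}$ rows and reads $2^\ell$ entries in each. The allocation is fixed, with cost $(L+1)2^L$. We write $P_\ell$ for the average over the rows of level $\ell$.

For a row, let $m$ be its mean. If $\ell\ge1$, let $m',m''$ be the means of its two halves, and set $\underline m=\min\{m',m''\}$ and $d=m-\underline m$.

We start from the antithetic corrections of [4, 7] and give each level its own strike. For a scale $s\ge0$, let

$$r_\ell=s\sqrt{h_\ell},\qquad t_\ell=\sum_{j=\ell+1}^Lr_j,$$

$$\widetilde\Delta_\ell=(m-\xi-t_\ell)^+-\tfrac12(m'-\xi-t_{\ell-1})^+-\tfrac12(m''-\xi-t_{\ell-1})^+ .$$

Since $t_L=0$, the expectations still telescope:

$$\mathbb E[(X_{h_0}-\xi-t_0)^+]+\sum_{\ell=1}^L\mathbb E[\widetilde\Delta_\ell]=\mathbb E[(X_{h_L}-\xi)^+].\tag{4.1}$$

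The shift makes $\widetilde\Delta_\ell$ nondecreasing in the entries as long as $d\le r_\ell$. On that region it coincides with

$$\Delta_\ell=\Big(\min\Big\{m-\xi-t_\ell,\ \frac{\underline m-\xi-t_\ell+r_\ell}2,\ r_\ell\Big\}\Big)^+,$$

which is nondecreasing everywhere.

A fixed scale $s$ would break (H), so we select it by penalisation, in the spirit of structural risk minimisation. With $\Lambda$ the universal constant defined in Appendix B, set

$$\widehat V(\xi,s)=\xi+\frac1{1-\alpha}\Big(P_0(m-\xi-t_0)^++\sum_{\ell=1}^LP_\ell\Delta_\ell+\Lambda L\delta s\Big),\qquad \boxed{\widehat\chi_L=\inf_{\xi\in\mathbb R,\ s\ge0}\widehat V(\xi,s).}$$

### 4.1 Convergence analysis

**Lemma 4.1.** *(i) We have $0\le\Delta_\ell-\widetilde\Delta_\ell\le\frac12(d-r_\ell)^+$.*

*(ii) The estimator $\widehat\chi_L$ satisfies (M), (C) and (H), and lies between the smallest and the largest entry read.*

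*Proof.* (i) Write $u=m-\xi-t_\ell$ and $r=r_\ell$. Then

$$\widetilde\Delta_\ell=u^+-\tfrac12(u+d-r)^+-\tfrac12(u-d-r)^+ .$$

If $u<0$, then $\Delta_\ell=0$ and $\widetilde\Delta_\ell=-\frac12(u+d-r)^+$. If $u\ge0$, then $\widetilde\Delta_\ell=\min\{u,\frac12(u-d+r),r\}$. In both cases, $\Delta_\ell=\widetilde\Delta_\ell^+$ and $\widetilde\Delta_\ell\ge-\frac12(d-r)^+$.

(ii) For fixed $(\xi,s)$, $\widehat V$ is nondecreasing in the entries, which gives (M). The substitutions $\xi\mapsto\xi+c$ and $(\xi,s)\mapsto(c\xi,cs)$ give (C) and (H). On the zero array, $d=0$ and the sum telescopes, so that

$$\widehat V(\xi,s)=\xi+\frac{(-\xi)^++\Lambda L\delta s}{1-\alpha}.$$

Its infimum is $0$. The last assertion, and in particular the finiteness of $\widehat\chi_L$, then follows from (M) and (C). ∎

As in [5], let $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$, where the coarse mean uses half of the samples of the fine one. At level $\ell$, $d$ has the law of $\sqrt{h_\ell}\,|G_\ell|$. Set $\Gamma_p=\sup_{\ell\ge1}\|G_\ell\|_p$.

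**Theorem 4.2.** *If $\psi(Y,Z)\in L^3$, then for all $p\ge2$ and $L\ge2$,*

$$\|\widehat\chi_L-\chi_\star\|_2\le C\big(\delta+\Gamma_p\,(L\delta)^{1-1/p}\big),$$

*where $C$ depends only on $\alpha$ and a bound on $\|\psi(Y,Z)\|_3$.*

*Proof.* See Appendix B.

### 4.2 Complexity analysis

**Corollary 4.3.** *Suppose that $\psi(Y,Z)\in L^3$. For small $\varepsilon$ and a suitable $L$, $\widehat\chi_L$ has error at most $\varepsilon$ at the following cost.*

1. *If $\|\psi(Y,Z)-X\|_p<\infty$ for some $p\ge3$, the cost is $O(\varepsilon^{-2-2/(p-1)}|\ln\varepsilon|^3)$.*
2. *If $\|\psi(Y,Z)-X\|_p\le e^{Cp}$ for all $p\ge2$, the cost is $\varepsilon^{-2}e^{O(\sqrt{|\ln\varepsilon|})}$.*
3. *If $\mathbb E[e^{u(\psi(Y,Z)-X)}|Y]\le e^{Cu^2}$ a.s. for all $u\in\mathbb R$, the cost is $O(\varepsilon^{-2}|\ln\varepsilon|^4)$.*

*Proof.* Given $Y$, $G_\ell$ is $\sqrt{h_\ell}$ times a sum of $1/(2h_\ell)$ independent symmetric differences of cash flows. The Khintchine and Minkowski inequalities give $\Gamma_p\le\sqrt{2p}\,\|\psi(Y,Z)-X\|_p$.

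In case 1, apply Theorem 4.2 with the given $p$. In case 2, take $p=2+\sqrt L$, which gives the error $e^{O(\sqrt L)}\delta$. In case 3, $\mathbb E[e^{uG_\ell}]\le e^{Cu^2}$, so $\Gamma_p=O(\sqrt p)$, and $p=L$ gives the error $O(L^{3/2}\delta)$. In each case, choose the smallest $L$ for which the bound is at most $\varepsilon$, and recall that the cost is $(L+1)\delta^{-2}$. ∎

No density is assumed here. Case 3 holds uniformly over all the models of Theorems 3.2 and 3.3. On these models, subadditivity is therefore responsible for the whole change of exponent, from $2$ to $3$ or $4$.

## 5 Monotone adaptive estimation of the value-at-risk

Theorem 3.4 requires us to use adaptivity. We combine three known devices: the recursive median, or remedian, of Rousseeuw and Bassett [14]; confidence intervals made of order statistics of batch estimates, in the spirit of Kuchibhotla et al. [11]; and the removal of subtrees that cannot affect the root, as in alpha-beta pruning [10].

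The gain comes from the tree. A scenario lies within a distance $w$ of the VaR with probability of order $w$, and resolving it to that precision costs $w^{-2}$. In a recursive median, this is needed only if the scenario is also close to all its ancestors. That event has probability at most about $w^2$.

Fix an integer $R\ge2$. In this section and in Appendix C,

$$k=2^R+1,\qquad J=\lceil R^2/2\rceil,\qquad \delta=2^{-R^2/2}.$$

**Rows.** For each stage $j\in\{0,\dots,J\}$, reserve in each row $k$ fresh batches of $k4^j$ entries. Let $a_j$ be the $\frac{k+3}4$-th smallest of the $k$ batch means and $b_j$ the $\frac{k+3}4$-th largest. Set

$$\Pi_j(x)=\min\{\max\{x,a_j\},b_j\},\qquad I_j=\Pi_0\circ\cdots\circ\Pi_j(\mathbb R).$$

The intervals $I_j$ are nested, and $|I_j|\le b_j-a_j$. Any point common to $[a_0,b_0],\dots,[a_j,b_j]$ belongs to $I_j$.

**Tree.** Let $\nu$ be the smallest positive integer with $\alpha^\nu\le\frac12$. Choose $\eta\in[0,1]$ such that $(1-\eta)\alpha+\eta\alpha^\nu=\frac12$. Take the complete $k$-ary tree of height $R$. Using the seed, assign independently to each leaf $\nu$ fresh rows with probability $\eta$, and one fresh row otherwise.

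A leaf takes the maximum of its rows, and an internal node takes the median of its children. Applying these operations separately to left and right endpoints defines nested intervals $I_j(v)$ at every node $v$. The estimator is

$$\boxed{\widehat\xi_R=\min I_J(\mathrm{root}).}$$

**Evaluation.** All nodes are active at stage $0$. A node active at stage $j$ remains active at stage $j+1$ if every edge $(u,v)$ on its path to the root satisfies $I_j(u)\cap I_j(v)\ne\emptyset$. At each stage, only the batches of the active leaves are read.

**Lemma 5.1.** *This procedure computes $\widehat\xi_R$ exactly on every array, and $\widehat\xi_R$ satisfies (M), (C) and (H).*

*Proof.* For a fixed seed, $\widehat\xi_R$ is a composition of averages and order statistics. Each of these satisfies the three axioms.

We show by induction on $j$, and then on the height of $v$, that $I_j(v)$ can be computed for every active $v$. This is clear for leaves. Let $u$ be an inactive child of an active node $v$. At some stage $i<j$, both were active and $I_i(u)$ was found to lie strictly on one side of $I_i(v)$, say to its right. By nestedness, both endpoints of $I_j(u)$ exceed both endpoints of $I_j(v)$. Replacing them by $+\infty$ does not change the two medians defining $I_j(v)$. Inactive children on the left are simultaneously replaced by $-\infty$. The root is always active, which concludes the proof. ∎

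### 5.1 Convergence analysis

Let $\sigma(Y)^2=\mathrm{Var}(\psi(Y,Z)\,|\,Y)$.

**Assumption 5.2.**

1. The loss $X$ has a bounded density, which is bounded away from zero near $\xi_\star$.
2. For some constant $\kappa_3$, $\mathbb E[|\psi(Y,Z)-X|^3\,|\,Y]\le\kappa_3\,\sigma(Y)^3$ a.s.
3. $\psi(Y,Z)\in L^3$, and $\mathbb E[\exp(c(\ln^+\sigma(Y))^2)]<\infty$ for some $c>0$.

The second condition is of the type used in [7]. We assume neither a weak error expansion nor a density for $X_h$.

**Theorem 5.3.** *Under Assumption 5.2, for all $R\ge2$,*

$$\|\widehat\xi_R-\xi_\star\|_2\le C^R\,2^{-R^2/2},\qquad \mathrm{Cost}\le C^R\,2^{R^2},$$

*where $C\ge1$ depends only on $\alpha$ and the bounds in that assumption.*

*Proof.* See Appendix C.

### 5.2 Complexity analysis

**Corollary 5.4.** *Under Assumption 5.2, for small $\varepsilon$, an algorithm satisfying (M), (C) and (H) estimates the VaR with error at most $\varepsilon$ and*

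$$\boxed{\mathrm{Cost}\le\varepsilon^{-2}e^{C'\sqrt{|\ln\varepsilon|}}.}$$

*Proof.* Take the smallest $R$ such that $C^R2^{-R^2/2}\le\varepsilon$. Then $R=O(\sqrt{|\ln\varepsilon|})$, and minimality gives $2^{R^2}\le(2C)^{2R}\varepsilon^{-2}$. ∎

## 6 Financial case study: swap

The Black–Scholes swap of [5], studied there with $\alpha=85\%$, has a cash flow of the form

$$\psi(Y,Z)=YW-A,\qquad W=\sum_{i=2}^dc_i\prod_{j<i}Z_j,\qquad A=\sum_{i=2}^dc_i .$$

The $c_i$ are positive, and $Y,Z_1,\dots,Z_{d-1}$ are independent lognormal variables of mean one.

The loss $X=A(Y-1)$ has a bounded continuous density, positive at $\xi_\star$. The inner noise is $Y(W-A)$, so its standardised conditional third absolute moment is constant and $\ln\sigma(Y)$ is Gaussian. Its $L^p$ norm is at most $e^{Cp}$.

Assumption 5.2 and case 2 of Corollary 4.3 therefore hold. Both risk measures of the swap can be estimated under (M), (C) and (H) at the cost $\varepsilon^{-2}e^{O(\sqrt{|\ln\varepsilon|})}$. For comparison, the VaR bound of [5] with eight moments is $O(\varepsilon^{-23/9})$. The comparison is asymptotic: our parameters were chosen to simplify the proofs, and we have not tested them numerically.

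## 7 Conclusion

Over the smooth models $\mathcal G_v$, $1\le v\le7$, and $\mathcal V_\theta$, $0\le\theta\le1$, the worst-case costs are as follows.

| Axioms and allocation | ES | VaR |
|---|---|---|
| (M), (C), (H), fixed | $O(\varepsilon^{-2}\lvert\ln\varepsilon\rvert^4)$ | $\Theta(\varepsilon^{-3})$ |
| (M), (C), (H), adaptive | $O(\varepsilon^{-2}\lvert\ln\varepsilon\rvert^4)$ | $O(\varepsilon^{-2}e^{C\sqrt{\lvert\ln\varepsilon\rvert}})$ |
| (M), (C), (H), (S), either | $\Theta(\varepsilon^{-3})$ | not applicable |

On these models, plain nested simulation has the optimal order among coherent ES algorithms, and any acceleration has to give up coherence. We do not know whether the subpolynomial factors in the upper bounds are optimal.

## Appendix A Proofs of the lower bounds

Given a fixed allocation, a seed and an integer $K$, call a row *short* if at most $K$ of its entries are read, and *long* otherwise. The expected number of long rows is at most $\mathrm{Cost}/K$. All constructions are made conditionally on the seed, independently across rows, and on the entries read.

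### A.1 Proof of Theorem 3.2

(i) Let $v=4+3/K$. Consider a row in which $q$ entries are read. Set $v'=v$ if it is short and $v'=4$ if it is long. Draw independent centred Gaussian vectors $\mathbf S,\mathbf D\in\mathbb R^q$ with

$$\mathrm{Cov}(\mathbf S)=I+v'\mathbf 1\mathbf 1^\top,\qquad \mathrm{Cov}(\mathbf D)=3I-(v'-4)\mathbf 1\mathbf 1^\top .$$

The second matrix is positive semidefinite because $q(v'-4)\le3$.

Set $\mathbf A=(\mathbf S+\mathbf D)/2$ and $\mathbf B=(\mathbf S-\mathbf D)/2$. Both have covariance $I+\mathbf 1\mathbf 1^\top$, which is that of a row of $\mathcal G_1$. Complete each to a full array using its conditional law in $\mathcal G_1$. This does not affect any value of $T$.

On the entries read, $\mathbf A+\mathbf B=\mathbf S$ follows $\mathcal G_v$ in the short rows and $\mathcal G_4$ in the long rows. With $u=3/(4K)$, the Kullback–Leibler divergence of a long row from its law in $\mathcal G_v$ is, by data processing, at most

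$$\mathrm{KL}\big(\mathcal N(0,4)\,\|\,\mathcal N(0,v)\big)=\frac12\Big(\ln(1+u)-\frac u{1+u}\Big)\le\frac{u^2}4=\frac9{64K^2}.$$

There are at most $K^2$ long rows on average. Thus the joint law of the seed and $\mathbf S$ has divergence at most $9/64$ from its counterpart in $\mathcal G_v$. By Pinsker's inequality, their total variation distance is at most $\sqrt{9/128}<\frac13$.

In each of the two models, the output is within $3\varepsilon$ of the ES with probability at least $\frac89$. Hence, with probability at least $1-\frac39-\frac13=\frac13$,

$$T(\mathbf A+\mathbf B)\ge c_\alpha\sqrt v-3\varepsilon,\qquad \max\{T(\mathbf A),T(\mathbf B)\}\le c_\alpha+3\varepsilon .$$

It remains to note that $\sqrt v-2\ge1/(2K)$.

(ii) By Lemma 3.1, we may assume that the allocation is fixed. Let $K$ be the largest integer with $c_\alpha/(2K)>9\varepsilon$. By (i) and (S), the cost exceeds $K^3$. ∎

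### A.2 Proof of Theorem 3.3

Since $\alpha\ge\frac12$, the ES is $\frac12$ in $\mathcal A$ and $\frac{1+a}2$ in $\mathcal A_a$. By Lemma 3.1, we may assume that the allocation is fixed.

Suppose that the cost is at most $K^2$, and set $a=1/(2\sqrt K)$. By Markov's inequality, there is a seed for which at most $4K^2$ entries are read and the conditional errors in $\mathcal A$ and $\mathcal A_a$ are at most $2\varepsilon$. Fix this seed. There are at most $4K$ long rows, and $T$ is a finite sublinear function of finitely many entries, hence convex and Lipschitz.

We build an array $\mathbf A$, together with a uniform sign $\zeta$ in each row, independent of $X^\circ$.

- A short row with $q\ge1$ entries is $(X^\circ+Z_j)_{j\le q}$. Let $a_q=\sqrt{2/(\pi q)}\ge a$. Take $\zeta$ to be the sign of $\sum_jZ_j$ multiplied by an independent sign of mean $a/a_q$. Then $\mathbb E[Z_j\,|\,\zeta]=a\zeta$.
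- A long row is $(X^\circ+\iota\zeta\mathbf 1_{X^\circ=0}+Z_j)_j$, where $\iota$ is Bernoulli with parameter $a$ and all the variables are independent.

In both cases, the conditional expectation of each entry given $(X^\circ,\zeta\mathbf 1_{X^\circ=0})$ is $X^\circ+a\zeta\mathbf 1_{X^\circ=0}$. These conditional expectations form an array of $\mathcal A_a$. Jensen's inequality gives

$$\mathbb E[T(\mathbf A)]\ge\tfrac{1+a}2-2\varepsilon .$$

The law of $X^\circ+\iota\zeta\mathbf 1_{X^\circ=0}$ has density $1+O(a)$ with respect to that of $X^\circ$, so its chi-square divergence is at most $Ca^2$. The likelihood ratio of $\mathbf A$ with respect to the array of $\mathcal A$ therefore has second moment at most $(1+Ca^2)^{4K}\le e^C$. By the Cauchy–Schwarz inequality,

$$\big|\mathbb E[T(\mathbf A)]-\tfrac12\big|\le2e^{C/2}\varepsilon .$$

The two displays give $a\le C'\varepsilon$, that is, $K\ge c\varepsilon^{-2}$. Taking $K=\lceil\sqrt{\mathrm{Cost}}\rceil\vee1$ proves the result. ∎

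### A.3 Proof of Theorem 3.4

Let $K\ge1$ and $\theta=1/(K+2)$. Since $F_\theta(z)=\alpha+\kappa\theta$ and $F_\theta'\le1$, the VaR in $\mathcal V_\theta$ is at most $z-\kappa\theta$. The VaR in $\mathcal G_1$ is $z$.

For $\vartheta\in[0,1]$, convolve $\Phi-F_\vartheta$ with the $\mathcal N(0,1/q)$ density. Completing the square shows that its value at any point is a positive multiple of $\mathbb E[U^2]-\vartheta$, for some Gaussian variable $U$ of variance $1/(q+2)$. It is thus nonnegative if $\vartheta\le1/(q+2)$. In that case, the mean of $q$ entries of a row is stochastically smaller in $\mathcal G_1$ than in $\mathcal V_\vartheta$.

In both models, the deviations of the entries from their mean are independent of that mean and have the same Gaussian law. Couple the means in increasing order and use the same deviations. The two rows are then ordered entrywise.

Apply this with $\vartheta=\theta$ in the short rows and $\vartheta=0$ in the long rows, and set the unread entries to zero. We obtain $\mathbf A\le\mathbf B$. On the entries read, $\mathbf A$ follows $\mathcal G_1$, while $\mathbf B$ follows $\mathcal V_\theta$ except in its long rows. Each long row contributes a divergence of at most

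$$\int\frac{(F_0'-F_\theta')^2}{F_\theta'}\le8\kappa^2\theta^2\int\frac{(x-z)^2e^{-2(x-z)^2}}{\phi(x)}\,dx\le\frac C{K^2}.$$

If $\mathrm{Cost}\le cK^3$ with $c$ small enough, the total divergence is at most $9/64$. As in A.1, with positive probability,

$$T(\mathbf A)\ge z-3\varepsilon,\qquad T(\mathbf B)\le z-\kappa\theta+3\varepsilon .$$

This contradicts (M) when $\kappa/(K+2)>6\varepsilon$. Take the largest such $K$. ∎

## Appendix B Proof of Theorem 4.2

We use Kiefer's inequality [9]. There is a universal $C_0$ such that, for $N$ i.i.d. vectors in $\mathbb R^2$ with distribution function $F$ and empirical distribution function $F_N$,

$$\mathbb P\big(\sqrt N\|F_N-F\|_\infty>t\big)\le C_0e^{-t^2},\qquad t\ge0 .$$

Hence $\mathbb E[\exp(\sqrt N\|F_N-F\|_\infty)]\le C_1$ for a universal $C_1\ge1$. We set $\Lambda=4+\ln C_1$ and $\lambda=\Lambda L\delta$.

*Step 1. Deviations, uniformly in $(\xi,s)$.* For $\ell\ge1$, let $D_\ell$ be the supremum over $(x,y)$ of the absolute difference between the empirical frequency and the probability of $\{m>x,\ \underline m>y\}$ at level $\ell$. We have

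$$\Delta_\ell=\int_0^{r_\ell}\mathbf 1\{m>\xi+t_\ell+u,\ \ \underline m>\xi+t_\ell+2u-r_\ell\}\,du .$$

Therefore, for all $(\xi,s)$,

$$|P_\ell\Delta_\ell-\mathbb E[\Delta_\ell]|\le r_\ell D_\ell=s\delta\sqrt{N_\ell}\,D_\ell .$$

Let $E=\{\sum_{\ell=1}^L\sqrt{N_\ell}D_\ell\le\Lambda L\}$. Kiefer's inequality applied to $(-m,-\underline m)$, and the independence of the levels, give $\mathbb P(E^c)\le C_1^Le^{-\Lambda L}=e^{-4L}$.

At level $0$, the deviation of $P_0(m-\xi-t_0)^+$ from its mean is at most $D_0=\int|F_{N_0}-F|$, where $F$ is now the distribution function of $\psi(Y,Z)$. By Minkowski's inequality and the third moment bound,

$$\|D_0\|_2\le\delta\int\sqrt{F(1-F)}\le C\delta .$$

*Step 2. Bias.* For $s>0$, Lemma 4.1(i) and the inequality $(d-r)^+\le d^pr^{1-p}$ give

$$0\le\sum_{\ell=1}^L\mathbb E[\Delta_\ell-\widetilde\Delta_\ell]\le\frac12\Gamma_p^p\,s^{1-p}\sum_{\ell\ge1}\sqrt{h_\ell}\le2\Gamma_p^p\,s^{1-p}.$$

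The lower bound also holds for $s=0$.

*Step 3. Error on $E$.* On $E$, the penalty $\lambda s$ dominates the total deviation of the levels $\ell\ge1$. By (4.1), Step 2 and Jensen's inequality $V_{h_L}\ge V$, we have for all $(\xi,s)$

$$\widehat V(\xi,s)\ge V_{h_L}(\xi)-\frac{D_0}{1-\alpha}\ge\chi_\star-\frac{D_0}{1-\alpha}.$$

Conversely, $V_{h_L}(\xi_\star)\le\chi_\star+\mathbb E|X_{h_L}-X|/(1-\alpha)\le\chi_\star+C\delta$. Hence

$$\widehat V(\xi_\star,s)\le\chi_\star+C\delta+\frac{D_0+2\lambda s+2\Gamma_p^ps^{1-p}}{1-\alpha}.$$

We may assume that $\Gamma_p<\infty$. Take $s=\Gamma_p\lambda^{-1/p}$. If $\Gamma_p=0$, then $d=0$ a.s., and the bias term vanishes. On $E$, we obtain

$$|\widehat\chi_L-\chi_\star|\le C\big(\delta+D_0+\Gamma_p\lambda^{1-1/p}\big).$$

*Step 4. Error on $E^c$.* By Lemma 4.1(ii), $\mathbb E|\widehat\chi_L-\chi_\star|^3\le C(L+1)2^L$. Hölder's inequality gives

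$$\mathbb E[(\widehat\chi_L-\chi_\star)^2\mathbf 1_{E^c}]\le C\big((L+1)2^L\big)^{2/3}e^{-4L/3}\le C2^{-L},$$

since $\frac53\ln2<\frac43$. Together with Step 3, this proves the theorem. ∎

## Appendix C Proof of Theorem 5.3

The constant $C$ may change from line to line. Factors $C^R$ absorb all fixed powers of $R$, $J$ and $k$. The number of leaves $n=k^R$ satisfies $\delta^{-2}\le n\le2\delta^{-2}$, and $\delta/2\le2^{-J}\le\delta$.

The estimator lies between the extreme batch means of stage $0$, so that

$$\mathbb E|\widehat\xi_R-\xi_\star|^3\le C^R\delta^{-2}.\tag{C.1}$$

At most $C^R\delta^{-4}$ entries are read on any array. It therefore suffices to treat large $R$.

Define the *exact value* $x(v)$ of a node by applying the maxima and medians of the tree to the true losses of the rows. If $F$ is the distribution function of $X$, the exact leaf values are i.i.d. with distribution function $H_0=(1-\eta)F+\eta F^\nu$. We have $H_0(\xi_\star)=\frac12$. The density of $H_0$ is bounded by a constant $D$, and is bounded away from zero near $\xi_\star$.

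*Step 1. Exact values.* Write $k=2m+1$. Exact values at height $t$ have distribution function $H_t=M\circ H_{t-1}$, where $M(p)=\mathbb P(\mathrm{Bin}(k,p)>m)$. The standard bounds on the central binomial coefficient give

$$M'(\tfrac12+u)=k\beta(1-4u^2)^m,\qquad \beta=4^{-m}\tbinom{2m}m\in\big[(2k)^{-1/2},\,k^{-1/2}\big].$$

Thus $M'\le\sqrt k$, and the density of $H_t$ is at most $Dk^{t/2}$.

For $|u|\le1/(2\sqrt k)$, we have $(1-4u^2)^m\ge\frac12$, and so $M'(\frac12+u)\ge\sqrt k/3$. Hence

$$M(\tfrac12+u)\ge\tfrac12+\min\{\sqrt k\,u/3,\ \tfrac16\},\qquad0\le u\le\tfrac12 .$$

Let $u_0=\frac16(3/\sqrt k)^{R-1}\le C^R\delta$. By the lower bound on the density, there is $\rho\le C^R\delta$ such that $H_0(\xi_\star+\rho)\ge\frac12+u_0$ and $H_0(\xi_\star-\rho)\le\frac12-u_0$. Iterating gives $H_{R-1}(\xi_\star+\rho)\ge\frac23$. By the symmetry $M(1-p)=1-M(p)$, we also have $H_{R-1}(\xi_\star-\rho)\le\frac13$. Hoeffding's inequality at the root yields

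$$\mathbb P(|x(\mathrm{root})-\xi_\star|>\rho)\le2e^{-k/18}.\tag{C.2}$$

*Step 2. Row intervals.* Fix a row and a stage $j$, and condition on $Y$. By the Berry–Esseen theorem, a batch mean is at most $X$ with probability at least $\frac12-\kappa_3/\sqrt k\ge\frac13$. The same holds for being at least $X$. By Chebyshev's inequality, it differs from $X$ by more than $3\sigma(Y)2^{-j}$ with probability at most $\frac19$. These statements are trivial if $\sigma(Y)=0$.

Since $\frac19<\frac14<\frac13$, four applications of Hoeffding's inequality show that

$$X-3\sigma(Y)2^{-j}\le a_j\le X\le b_j\le X+3\sigma(Y)2^{-j}\tag{C.3}$$

with probability at least $1-4e^{-k/72}$.

For a constant $B>1$, let $E$ be the event on which (C.3) holds for all rows and stages, $\sigma(Y)\le B^R$ in all rows, and $|x(\mathrm{root})-\xi_\star|\le\rho$. This event concerns all reserved batches, whether or not they are read. By (C.2) and Assumption 5.2(3),

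$$\mathbb P(E^c)\le\nu n\big(4(J+1)e^{-k/72}+Ce^{-cR^2\ln^2B}\big)+2e^{-k/18}.$$

Fix $B$ large enough. Since $k>2^R$, we then have $\mathbb P(E^c)\le\delta^{20}$ for large $R$.

Order statistics are nondecreasing and $1$-Lipschitz for the supremum norm. On $E$, every node therefore satisfies

$$x(v)\in I_j(v),\qquad |I_j(v)|\le w_j:=6B^R2^{-j}.\tag{C.4}$$

*Step 3. Error.* On $E$, $|\widehat\xi_R-\xi_\star|\le w_J+\rho\le C^R\delta$. By (C.1) and Hölder's inequality, $E^c$ contributes at most $(C^R\delta^{-2})^{2/3}\delta^{20/3}\le C^R\delta^2$ to the mean square error. This proves the first bound.

*Step 4. Probability that a leaf remains active.* Fix $j<J$ and a leaf $v_0$, with ancestors $v_1,\dots,v_R$. Set $w=2Rw_j$. Suppose that $E$ holds and that $v_0$ is active at stage $j+1$. Consecutive stage-$j$ intervals along its path intersect, so (C.4) gives

$$|x(v_t)-x(v_0)|\le w\quad(1\le t\le R),\qquad |x(v_0)-\xi_\star|\le w+\rho .\tag{C.5}$$

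We bound the probability of (C.5), which involves exact values only.

Consider the $2m$ children of $v_t$ other than $v_{t-1}$. Let $S_t^-\le S_t^+$ be the two middle order statistics of their exact values. Whatever $x(v_{t-1})$ is, we have $x(v_t)\in[S_t^-,S_t^+]$. The pairs $(S_t^-,S_t^+)$, $1\le t\le R$, and the value $x(v_0)$ depend on disjoint sets of leaves, so they are independent.

Given $x(v_0)=x$, (C.5) requires $[S_t^-,S_t^+]$ to meet $[x-w,x+w]$ for every $t$. This can happen in two ways.

- $S_t^-\le x+w<S_t^+$. Exactly $m$ of the $2m$ values are then at most $x+w$, which has probability at most $\beta\le k^{-1/2}$.
- $S_t^+\in[x-w,x+w]$. The $(m+1)$-th order statistic of $2m$ uniform variables has density $m\binom{2m}mu^m(1-u)^{m-1}\le4m\beta\le2\sqrt k$. By Step 1, $S_t^+$ has density at most $2Dk^{t/2}$, so this case has probability at most $4Dwk^{t/2}$.

Let $\tau$ be the number of $t\in\{1,\dots,R\}$ such that $4Dwk^{t/2}\le k^{-1/2}$. Keeping only these $t$, the conditional probability of (C.5) is at most $2^Rk^{-\tau/2}$. If $\tau=R$, then $k^{-\tau/2}\le\delta$. Otherwise $4Dwk^{(\tau+1)/2}>k^{-1/2}$, so that $k^{-\tau/2}<4Dkw$.

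Integrating over $|x-\xi_\star|\le w+\rho$, we get

$$\mathbb P\big(E\cap\{v_0\text{ is active at stage }j+1\}\big)\le2D(w+\rho)\cdot2^R(\delta+4Dkw)\le C^R4^{-j},$$

because $w$, $\rho$ and $\delta$ are all at most $C^R2^{-j}$.

*Step 5. Cost.* An active leaf reads at most $\nu k^24^j$ entries at stage $j$. Using Step 4 on $E$ and the worst-case bound on $E^c$,

$$\mathrm{Cost}\le\nu nk^2+\sum_{j=0}^{J-1}\nu nk^24^{j+1}\cdot C^R4^{-j}+C^R\delta^{-4}\delta^{20}\le C^R\delta^{-2}.\qquad∎$$
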